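# THRESHOLDED WAVELET GALERKIN ITERATIONS FOR LINEAR INVERSE PROBLEMS: THE CRITICAL SPATIAL DECAY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive estimator of Cohen, Hoffmann, and Reiß alternates a preconditioned gradient step with level-dependent thresholding. Its analysis treats the gradient step as a contraction in $L^2$, which ellipticity does not imply. We ask whether the thresholding can supply the missing stability, and find that this depends on the spatial decay of the wavelet stiffness matrix. We work on the $d$-dimensional torus, with self-adjoint elliptic operators whose matrix decays fast enough across scales and which satisfy one a priori estimate in a Besov sup norm. If the spatial decay exponent exceeds $d$, then with high probability every approximate fixed point of the iteration obeys a coefficientwise oracle inequality. This yields the optimal $L^2$ rate, even when the linear iteration is exponentially unstable. At the exponent $d$ the conclusion fails: for each smoothness $s<d/2$ there is an operator for which the maximal risk of the hard thresholding iteration tends to infinity, and for $s\ge d/2$ we determine the worst-case rate exponent. On the Besov classes considered, soft thresholding with decreasing thresholds reaches an approximate fixed point in logarithmically many steps, through sparse iterates.

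**Key words.** statistical inverse problems, Galerkin methods, iterative thresholding, oracle inequalities, local energy estimates

**AMS subject classifications.** 65J20, 62G07, 65T60

## 1. Introduction.

**1.1. Statistical model.** Let $K$ be a compact, self-adjoint, positive operator on $L^2(\mathbb T^d)$. It is assumed to be elliptic of order $-t<0$, in the sense that $\langle K\varphi,\varphi\rangle\sim\|\varphi\|_{H^{-t/2}}^2$. A function $f$ is to be estimated from

$$g_\varepsilon=g+\varepsilon\dot W,\qquad g=Kf,\tag{1.1}$$

where $\dot W$ is Gaussian white noise and $\varepsilon\to0$. For a smoothness index $s>0$ we write

$$\nu:=s+t+d/2,\qquad \eta:=8\varepsilon\sqrt{\kappa|\log\varepsilon|},\qquad\kappa:=\max\{1,d/t\}.$$

The benchmark for the mean-square $L^2$ error is $\eta^{2s/\nu}$. This is the optimal rate on balls of $B^s_{p,p}$ with $1/p=1/2+s/(2t+d)$; see [6], [14].

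**1.2. The thresholded Galerkin iteration.** The wavelet-vaguelette decomposition [11] and its variant [1] reach such rates by applying $K^{-1}$ to wavelets. Cohen, Hoffmann, and Reiß [6] proposed an iteration that uses only the stiffness matrix. Let $J$ be the smallest integer with $2^{-J}\le\varepsilon^{1/t}$. For wavelets of levels $|\lambda|,|\mu|<J$, set $K_J=(\langle K\psi_\mu,\psi_\lambda\rangle)$, $D_J=\mathrm{Diag}(2^{-t|\lambda|})$, and $G_\varepsilon=(\langle g_\varepsilon,\psi_\lambda\rangle)$. The iteration is

$$F^0=0,\qquad F^n=S_\varepsilon\big[F^{n-1}+\tau D_J^{-1}(T_\varepsilon(G_\varepsilon)-K_JF^{n-1})\big],\tag{1.2}$$

where $T_\varepsilon$ is hard thresholding at $\eta$ and $S_\varepsilon$ is hard thresholding at $2^{t|\lambda|}\eta$. (In [6], $\kappa=1$. Our value serves only to control a union bound.)

Theorem 4.2 of [6] asserts the rate $\eta^{2s/\nu}$ for all iterates beyond a multiple of $|\log\varepsilon|$. The operator there is elliptic and maps $L^2$ onto $H^t$ and $B^s_{p,p}$ onto $B^{s+t}_{p,p}$. The proof uses the bound

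$$\|I-\tau D_J^{-1}K_J\|_{\ell^2\to\ell^2}\le\rho<1,\tag{1.3}$$

which is inferred from ellipticity in [6, (4.15)]. Ellipticity does give a contraction in the energy norm $H^{-t/2}$. However, $D_J^{-1}K_J$ is not symmetric, and (1.3) can fail for every $\tau>0$, even for pseudodifferential operators. An error may lose energy and still grow in $L^2$, by moving to finer scales.

Finer scales also carry larger thresholds. This suggests the question studied here: *does the thresholding stabilize (1.2) in $L^2$ when the linear iteration is unstable?*

**1.3. Iterative thresholding and its fixed points.** Convergence of iterative thresholding is well understood; see [10] for the soft rule, [3] for the hard rule, and [9] for multilevel preconditioning with decreasing thresholds. Convergence does not say how far the limit is from $f$.

Optimal rates for sparsity-promoting wavelet regularization are proved in [15], [19]. They concern global minimizers of Tikhonov functionals with convex penalties, and global norms. In high-dimensional regression, fixed points of general thresholding rules are studied in [21], and all stationary points of nonconvex criteria are controlled in [17]. In our setting, the Euclidean error bounds of that theory correspond to the energy norm. The coordinatewise bounds of [18] require exact sparsity and involve the inverse of the Gram matrix restricted to the true support. We know of no result that decides the question above.

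**1.4. Our approach: Local energy estimates.** Let $\beta$ be the exponent with which the normalized entries of the stiffness matrix decay in the distance between two wavelets. Under two further assumptions stated in section 2, on the decay across scales and on one mapping property of $K$, the answer changes at $\beta=d$.

1. If $\beta>d$, every approximate fixed point satisfies an oracle inequality for each wavelet coefficient (Theorem 3.3). The rate $\eta^{2s/\nu}$ follows, as do $L^q$ rates and, for larger $\beta$, pointwise rates under local smoothness. The linear iteration may be exponentially unstable under these assumptions (Proposition 5.2).
2. If $\beta=d$, the hard thresholding iteration can miss the optimal rate, although $K$ is an isomorphism along the whole scale of Besov spaces with indices $p,q\ge1$ (Theorem 5.1). For $s<d/2$ its maximal risk can tend to infinity. For $s\ge d/2$, and with the smoothness imposed on both $f$ and $Kf$, the worst-case exponent is exactly $(2s-d)/\nu$ instead of $2s/\nu$.

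In particular, the conclusion of [6, Theorem 4.2] does not hold under the operator assumptions of that paper alone.

The positive result rests on the following mechanism. A nonzero coefficient forces a definite amount of local energy. When $\beta>d$, too little energy can arrive from distant places or from much coarser scales, so it must come from nearby coefficients of $f$ or $Kf$. The localization is in the spirit of the interior estimates of Nitsche and Schatz [20], and its use resembles the nondegeneracy arguments for free boundaries in [2].

Section 2 lists the assumptions, and section 3 analyzes approximate fixed points. Section 4 shows how to reach one. We obtain $O(|\log\varepsilon|)$ steps for the soft rule, but only a polynomial bound for the hard rule. Section 5 contains the examples. Appendix A extends the oracle inequality to least squares, and Appendix B proves two inequalities for weights.

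## 2. Assumptions on the operator $K$.

We use a periodized, compactly supported, orthonormal wavelet basis $(\psi_\lambda)$, with the constant function included in level $0$. An index $\lambda$ has a level $|\lambda|\ge0$ and a position $x_\lambda$ on the grid of mesh $2^{-|\lambda|}$. Besov norms are defined through the coefficients:

$$\|f\|_{B^s_{p,q}}:=\Big\|\big(2^{j(s+d/2-d/p)}\|(f_\lambda)_{|\lambda|=j}\|_{\ell^p}\big)_{j\ge0}\Big\|_{\ell^q},\qquad H^s:=B^s_{2,2}.$$

They are equivalent to the usual norms when the wavelets are regular enough. The symbol $\|\cdot\|$ denotes the $\ell^2$ norm or the associated operator norm. Constants in $\lesssim$ and $\sim$ may depend on $K$, the basis, $\tau$, and the parameters of the smoothness class. They never depend on $\varepsilon$, $f$, or the data.

It is convenient to work in energy coordinates:

$$u_\lambda:=2^{-t|\lambda|/2}f_\lambda,\qquad A_{\lambda\mu}:=2^{t(|\lambda|+|\mu|)/2}\langle K\psi_\mu,\psi_\lambda\rangle,\qquad\theta_j:=2^{tj/2}\eta\quad(j\in\mathbb Z).$$

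We write $\theta_\lambda:=\theta_{|\lambda|}$ and $\|z\|_\theta:=\sup_\lambda|z_\lambda|/\theta_\lambda$. Ellipticity says that $A$ is symmetric and bounded on $\ell^2$ and that, for some $a>0$,

$$\langle Az,z\rangle\ge a\|z\|^2.\tag{2.1}$$

This is assumed throughout. The second assumption is the decay estimate

$$|A_{\lambda\mu}|\lesssim2^{-\sigma||\lambda|-|\mu||}\big(1+2^{\min(|\lambda|,|\mu|)}|x_\lambda-x_\mu|\big)^{-\beta},\qquad\sigma>d+t/2.\tag{2.2}$$

For $\beta>d$ this is the almost diagonality condition of [13], [5], with a larger $\sigma$ than is required in [5]. We do not claim that the bound on $\sigma$ is sharp. The third assumption is that $\|\varphi\|_{B^{-t-d/2}_{\infty,\infty}}\lesssim\|K\varphi\|_{B^{-d/2}_{\infty,\infty}}$ for $\varphi\in L^2$. If $z$ is the vector of energy coordinates of $\varphi$, this reads

$$\|z\|_\theta\lesssim\|Az\|_\theta.\tag{2.3}$$

Consider a positive definite elliptic pseudodifferential operator of order $-t$, such as the logarithmic potential in [6]. It satisfies (2.1), (2.3), and (2.2) with any prescribed $\sigma$ and $\beta$, provided the wavelets are regular enough; see [4] for the decay and [22, Chapter 13] for the mapping property.

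*Remark.* The bound (1.3) can fail within this class. Let $K_0$ be such an operator, and let $\phi\in C^\infty$ have nonzero coefficients at two indices $\lambda,\mu$ of different levels. There is $\varphi\in\mathrm{Span}\{\psi_\lambda,\psi_\mu\}$ for which $\langle\varphi,\phi\rangle$ and $\langle D_J^{-1}\varphi,\phi\rangle$ have opposite signs. For $K=K_0+C\langle\cdot,\phi\rangle\phi$ with $C$ large, we get $\langle D_J^{-1}K_J\varphi,\varphi\rangle<0$. Hence the norm in (1.3) exceeds $1$ for all $\tau>0$ and all $J>\max(|\lambda|,|\mu|)$.

## 3. Estimation by stationary vectors.

A *thresholding rule* at height $\theta$ is a measurable map $S:\mathbb R\to\mathbb R$ such that $S(x)$ lies between $0$ and $x$, $|x-S(x)|\le\theta$, and $S(x)=0$ for $|x|<\theta$. The hard rule, the soft rule, and all rules between them qualify. On vectors, $S$ acts at height $\theta_\lambda$ on the coordinate $\lambda$.

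Put $b_\lambda:=2^{t|\lambda|/2}T_\varepsilon(\langle g_\varepsilon,\psi_\lambda\rangle)$ for $|\lambda|<J$, and let $A_J$ be the section of $A$ on these indices. For the hard rule and $v^n=D_J^{1/2}F^n$, the iteration (1.2) becomes

$$v^0=0,\qquad v^n=S\big(v^{n-1}+\tau(b-A_Jv^{n-1})\big).\tag{3.1}$$

In sections 3 and 4 we assume $0<\tau<1/\|A\|$. A vector $v$, indexed by $|\lambda|<J$ and extended by zero, is called *stationary* if

$$v=S\big(v'+\tau(b-A_Jv')\big)\quad\text{for some }v'\text{ with }\|v-v'\|\le\tau\varepsilon.\tag{3.2}$$

Every fixed point is stationary, and so is every iterate with $\|v^n-v^{n-1}\|\le\tau\varepsilon$. The corresponding estimate of $f$ is $\hat f:=\sum2^{t|\lambda|/2}v_\lambda\psi_\lambda$.

Since both the data and the solution are thresholded, the ideal error in the sense of [12] involves both $f$ and $g$. We set

$$\bar f_\lambda:=|f_\lambda|+2^{t|\lambda|}|g_\lambda|,\qquad\delta_\lambda:=\min\{\bar f_\lambda,2^{t|\lambda|}\eta\},$$

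$$m_\lambda:=2^{-t|\lambda|/2}\delta_\lambda=\min\{|u_\lambda|+|(Au)_\lambda|,\theta_\lambda\},$$

and define the class

$$\mathcal B:=\{f\ ;\ \|\bar f\|_{B^s_{p,p}}\le M\},\qquad1/p=1/2+s/(2t+d).$$

If $K$ is bounded from $B^s_{p,p}$ to $B^{s+t}_{p,p}$, then $\mathcal B$ lies between two balls of $B^s_{p,p}$.

We always assume $\|f\|_{L^2}\le M$, which holds on $\mathcal B$, and we take $\varepsilon$ so small that $\max\{1,M\}\,\varepsilon\le\eta\le1$. Most statements are deterministic on the event

$$\mathcal G:=\{\varepsilon|\langle\dot W,\psi_\lambda\rangle|\le\eta/2\text{ for all }|\lambda|<J\}.$$

A union bound gives $P(\mathcal G^c)\lesssim\varepsilon^{8\kappa-d/t}\le\varepsilon^{7\kappa}$.

**3.1. Preliminaries: Estimates in the energy norm.** On $\mathcal G$, a data coefficient with $|g_\lambda|<\eta/2$ is discarded, and any other is estimated within $3\eta/2$. Thus

$$|b_\lambda-(Au)_\lambda|\le3m_\lambda,\qquad|\lambda|<J.\tag{3.3}$$

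Moreover $\sum_{|\lambda|\ge J}u_\lambda^2\le2^{-tJ}M^2\le\theta_J^2$, because $2^{tJ}\ge1/\varepsilon$. Hence

$$|u_\lambda|\le m_\lambda,\qquad|\lambda|\ge J.\tag{3.4}$$

LEMMA 3.1. *Let $v$ be stationary, $e:=u-v$, and $r:=Ae$. On $\mathcal G$ there is a vector $\xi$ with $\|\xi\|\le\varepsilon$ such that, with $\bar m_\lambda:=m_\lambda+|\xi_\lambda|$,*

$$|r_\lambda|\lesssim\theta_\lambda\quad\text{if }|\lambda|<J,\tag{3.5}$$

$$r_\lambda e_\lambda\lesssim\bar m_\lambda(|e_\lambda|+|r_\lambda|+\bar m_\lambda)\quad\text{for all }\lambda,\tag{3.6}$$

$$\theta_\lambda\lesssim|e_\lambda|+|r_\lambda|+\bar m_\lambda\quad\text{if }v_\lambda\ne0.\tag{3.7}$$

*Proof.* Write the argument of $S$ in (3.2) as $v+\tau y$. Then

$$y=b-A_Jv+\xi,\qquad\xi:=(\tau^{-1}I-A_J)(v'-v),\tag{3.8}$$

and $\|\xi\|\le\varepsilon$. The properties of $S$ give $|y_\lambda|\le\theta_\lambda/\tau$ and $y_\lambda v_\lambda\ge0$. By (3.3), $|y_\lambda-r_\lambda|\le3\bar m_\lambda$ for $|\lambda|<J$, and (3.5) follows.

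For $|\lambda|\ge J$, (3.6) follows from (3.4). Let $|\lambda|<J$. If $|u_\lambda|>\theta_\lambda$, then $m_\lambda=\theta_\lambda$, so that (3.7) is trivial and $y_\lambda e_\lambda\le m_\lambda|e_\lambda|/\tau$. Otherwise $|u_\lambda|\le m_\lambda$, and $y_\lambda e_\lambda\le y_\lambda u_\lambda\le m_\lambda|y_\lambda|$. In this case $v_\lambda\neq0$ implies

$$\theta_\lambda\le|v_\lambda+\tau y_\lambda|\le|e_\lambda|+m_\lambda+\tau|y_\lambda|.$$

Replacing $y_\lambda$ by $r_\lambda$, at the cost $3\bar m_\lambda$, gives (3.6) and (3.7). □

For $f\in\mathcal B$ we have $2-p=2s/\nu$ and $p(s+d/2-d/p)=t(2-p)$. The inequality $\delta_\lambda^2\le\bar f_\lambda^{\,p}(2^{t|\lambda|}\eta)^{2-p}$ therefore gives the first of the bounds

$$\sum_\lambda\delta_\lambda^2\lesssim\eta^{2s/\nu},\qquad\|m\|^2\lesssim\eta^{(2s+t)/\nu}.\tag{3.9}$$

The second follows from $\|m\|^2\lesssim2^{j(d+t)}\eta^2+2^{-tj}\sum\delta_\lambda^2$ with $2^{-j}\sim\eta^{1/\nu}$. Both bounds hold for any threshold in $(0,1]$ in place of $\eta$.

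PROPOSITION 3.2. *Assume only (2.1), and let $f\in\mathcal B$. On $\mathcal G$, every stationary vector satisfies*

$$\|\hat f-f\|_{L^2}^2\lesssim\eta^{(2s-d)/\nu}.$$

*Proof.* Summing (3.6) and using (2.1), we get $\|e\|+\|r\|\lesssim\|\bar m\|$. If $v_\lambda\ne0$ or $|u_\lambda|>\theta_\lambda$, then $\theta_\lambda\lesssim\|\bar m\|$, by (3.7) or by the definition of $m_\lambda$. This means that $2^{t|\lambda|}\lesssim\|\bar m\|^2/\eta^2$. For all other indices $|e_\lambda|\le m_\lambda$. Therefore

$$\|\hat f-f\|_{L^2}^2=\sum_\lambda2^{t|\lambda|}e_\lambda^2\lesssim\sum_\lambda\delta_\lambda^2+\eta^{-2}\|\bar m\|^4,$$

and (3.9) applies. □

**3.2. A coefficientwise oracle inequality.** Put $\omega_j(x,y):=(1+2^j|x-y|)^{-\beta}$. For an integer $h\ge0$ we define a local envelope $\delta^*$ of the ideal errors by

$$(\delta^*_\lambda)^2:=\sum_{|\mu|\ge|\lambda|-h}2^{t(|\lambda|-|\mu|)}\,\omega_{|\lambda|}(x_\lambda,x_\mu)\,\delta_\mu^2.\tag{3.10}$$

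THEOREM 3.3. *Assume (2.1), (2.3), and (2.2) with $\beta>d$. There are $h$, $C$, and $\varepsilon_0>0$ such that the following holds on $\mathcal G$, for $\varepsilon\le\varepsilon_0$ and $\|f\|_{L^2}\le M$. For every thresholding rule, every stationary vector, and every $\lambda$,*

$$|\hat f_\lambda-f_\lambda|\le C\min\{2^{t|\lambda|}\eta,\ \delta^*_\lambda\},\tag{3.11}$$

$$\hat f_\lambda=0\quad\text{unless}\quad2^{t|\lambda|}\eta\le C\delta_\lambda^*.\tag{3.12}$$

The proof uses a localized form of ellipticity. For $x_0\in\mathbb T^d$, $j\in\mathbb Z$, an integer $h\ge0$, and $\gamma>0$, let

$$w_\mu:=\omega_j(x_0,x_\mu),\qquad\pi_k:=2^{-\gamma(j+h-k)_+},\qquad W_\mu:=\pi_{|\mu|}w_\mu,$$

and write $|z|_W^2:=\sum W_\mu z_\mu^2$ and $\Gamma:=2^{-\gamma h}\theta_j^2$.

LEMMA 3.4. *Assume (2.1) and (2.2) with $\beta>d$. There is $\gamma>0$ such that, for all $e\in\ell^2$, with $r:=Ae$ and $N:=\|e\|_\theta$,*

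$$\frac a2|e|_W^2\le\sum_\lambda W_\lambda r_\lambda e_\lambda+CN^2\Gamma,\qquad|r|_W^2\le C\big(|e|_W^2+N^2\Gamma\big).\tag{3.13}$$

*The constant $C$ does not depend on $x_0$, $j$, or $h$.*

*Proof.* We write $l=|\lambda|$ and $k=|\mu|$, and take $\gamma\le(\sigma-d-t/2)/2$. Inequality (B.1) of Appendix B gives

$$\sum_{|\mu|=k}|A_{\lambda\mu}|\lesssim2^{-\sigma|k-l|+d(k-l)_+},\qquad\sum_{|\mu|=k}W_\mu\lesssim2^{-\gamma h}\,2^{\gamma(k-j)+d(k-j)_+}.\tag{3.14}$$

Let $\tilde A_{\lambda\mu}:=2^{d(l-k)/2}|A_{\lambda\mu}|$. Then $A_{\lambda\mu}^2=\tilde A_{\lambda\mu}\tilde A_{\mu\lambda}$ and $\sum_\mu\tilde A_{\lambda\mu}\lesssim1$. We also have

$$|W_\lambda-W_\mu|\le\pi_l\Big[2^{\gamma|k-l|}|w_\lambda-w_\mu|+(2^{\gamma|k-l|}-1)w_\lambda\Big].$$

Let $n\ge0$ and $k,l\ge j+n$. By (B.1) and (B.2) with $i=\min(k,l)$,

$$\sum_{|\mu|=k}\tilde A_{\lambda\mu}|W_\lambda-W_\mu|\lesssim2^{-(\sigma-d/2-\gamma)|k-l|}\big(2^{-\gamma_0n}+\gamma|k-l|\big)W_\lambda,$$

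where $\gamma_0=\min\{1,(\beta-d)/2\}$. Consequently, with $C_0$ independent of $n$ and $\gamma$,

$$\sum_{|\mu|\ge j+n}\tilde A_{\lambda\mu}|W_\lambda-W_\mu|\le C_0(2^{-\gamma_0n}+\gamma)W_\lambda,\qquad|\lambda|\ge j+n.\tag{3.15}$$

We fix $\gamma$ and $n=\bar n$ such that $C_0(2^{-\gamma_0\bar n}+\gamma)\le a$.

For the first inequality, put $\phi_\lambda:=W_\lambda^{1/2}$. The symmetry of $A$ gives the discrete IMS localization formula (cf. [8])

$$\langle A(\phi e),\phi e\rangle=\sum_\lambda W_\lambda r_\lambda e_\lambda-\frac12\sum_{\lambda,\mu}A_{\lambda\mu}(\phi_\lambda-\phi_\mu)^2e_\lambda e_\mu.$$

The sums converge absolutely by Schur's test. Since $(\phi_\lambda-\phi_\mu)^2\le|W_\lambda-W_\mu|$, we obtain

$$a|e|_W^2\le\sum_\lambda W_\lambda r_\lambda e_\lambda+\frac12\sum_{\lambda,\mu}|A_{\lambda\mu}|\,|W_\lambda-W_\mu|\,|e_\lambda e_\mu|.$$

For the pairs with $k,l\ge j+\bar n$ we use $2|A_{\lambda\mu}e_\lambda e_\mu|\le\tilde A_{\lambda\mu}e_\lambda^2+\tilde A_{\mu\lambda}e_\mu^2$. By (3.15), they contribute at most $\frac a2|e|_W^2$ to the last term.

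For the other pairs we may assume by symmetry that $l\le k$ and $l<j+\bar n$. Then $|e_\lambda e_\mu|\lesssim N^2\theta_j^22^{t(k-l)/2}$, and (3.14) gives

$$\sum_{|\lambda|=l,\,|\mu|=k}|A_{\lambda\mu}|(W_\lambda+W_\mu)\lesssim2^{-\gamma h}\,2^{\gamma(l-j)}\,2^{-(\sigma-d-\gamma)(k-l)}.$$

Summing over $k\ge l$ and $l<j+\bar n$ yields $O(N^2\Gamma)$. This proves the first inequality.

For the second, note that (3.14) implies $\|r\|_\theta\lesssim N$, and also

$$\sum_{|\lambda|<j}W_\lambda z_\lambda^2\lesssim\|z\|_\theta^2\,\Gamma\quad\text{for every }z.\tag{3.16}$$

It remains to treat the rows with $l\ge j$. Split $e=e'+e''$, where $e'$ contains the levels below $j$. By (3.14), $|(Ae')_\lambda|\lesssim N\theta_j2^{-\sigma(l-j)}$, and this contributes $O(N^2\Gamma)$. By the Cauchy–Schwarz inequality,

$$\sum_{|\lambda|\ge j}W_\lambda(Ae'')_\lambda^2\lesssim\sum_{|\mu|\ge j}e_\mu^2\sum_{|\lambda|\ge j}\tilde A_{\mu\lambda}W_\lambda\lesssim|e|_W^2,$$

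where the last step uses (3.15) with $n=0$. □

*Proof of Theorem 3.3.* Let $e,r,\bar m$ be as in Lemma 3.1. The number $N=\|e\|_\theta$ is finite because $e\in\ell^2$. Inserting (3.6) in (3.13) and applying Young's inequality, we find

$$|e|_W^2+|r|_W^2\lesssim|\bar m|_W^2+N^2\Gamma.$$

Given $\lambda$ and $h$, choose $x_0=x_\lambda$ and $j=|\lambda|-h$. Then $W_\lambda=1$ and $W_\mu\le2^{\beta h}\omega_{|\lambda|}(x_\lambda,x_\mu)$. The levels of $m$ below $j$ are controlled by (3.16). Setting

$$\Phi_h(\lambda):=\sum_{|\mu|\ge|\lambda|-h}\omega_{|\lambda|}(x_\lambda,x_\mu)\,m_\mu^2,$$

we obtain, with a constant independent of $h$,

$$e_\lambda^2+r_\lambda^2+\bar m_\lambda^2\lesssim2^{\beta h}\Phi_h(\lambda)+\varepsilon^2+2^{-\gamma h}(1+N^2)\theta_\lambda^2.\tag{3.17}$$

We use this estimate twice.

The first use bounds $N$. By (2.2) and Schur's test, $K$ is bounded from $L^2$ to $H^t$. Hence

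$$\sum_\mu\bar f_\mu^2\lesssim M^2,\qquad\sum_{|\mu|\ge J}m_\mu^2\lesssim\theta_J^2.\tag{3.18}$$

For $|\lambda|\ge J$, it follows from (3.18), (B.1), and $m_\mu\le\theta_\mu$ that $\Phi_h(\lambda)\lesssim(h+1)\theta_\lambda^2$. We use (3.17) for these indices and (3.5) for the others. By (2.3),

$$N^2\lesssim\|r\|_\theta^2\lesssim(h+1)2^{\beta h}+2^{-\gamma h}N^2.$$

A large enough $h$ absorbs the last term, and so $N\lesssim1$.

The second use locates the support. If $v_\lambda\ne0$, then (3.7), (3.17), and the bound on $N$ give

$$\theta_\lambda^2\le C_1\big(2^{\beta h}\Phi_h(\lambda)+\varepsilon^2+2^{-\gamma h}\theta_\lambda^2\big)$$

for every $h$. We now fix $h$ with $C_12^{-\gamma h}\le1/4$, and $\varepsilon_0$ such that $C_1\varepsilon^2\le\eta^2/4$ for $\varepsilon\le\varepsilon_0$. Then $\theta_\lambda^2\lesssim\Phi_h(\lambda)$. Since $(\delta_\lambda^*)^2=2^{t|\lambda|}\Phi_h(\lambda)$, this is (3.12). Together with $|e_\lambda|\le N\theta_\lambda$, it also gives (3.11) when $v_\lambda\ne0$.

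If $v_\lambda=0$, then $|e_\lambda|=|u_\lambda|\le N\theta_\lambda$. Thus $e_\lambda^2\lesssim m_\lambda^2\le\min\{\theta_\lambda^2,\Phi_h(\lambda)\}$, and (3.11) holds again. □

**3.3. Global and local rates.** The assumptions of Theorem 3.3 remain in force in this subsection.

COROLLARY 3.5. *On $\mathcal G$, every stationary vector satisfies $\|\hat f-f\|_{L^2}^2\lesssim\sum_\lambda\delta_\lambda^2$. If an estimator is almost surely stationary, then for every $s>0$,*

$$\sup_{f\in\mathcal B}E\big(\|\hat f-f\|_{L^2}^2\big)\lesssim\eta^{2s/\nu}.$$

*Proof.* By (B.1),

$$\sum_{|\lambda|=j}(\delta_\lambda^*)^2\lesssim\sum_{k\ge j-h}2^{t(j-k)}\sum_{|\mu|=k}\delta_\mu^2.\tag{3.19}$$

Summing over $j$ and using (3.11) proves the first claim.

In view of (3.9), it remains to treat $\mathcal G^c$. Identity (3.8) and the inequalities $y_\lambda v_\lambda\ge0$ hold for all data. They imply $a\|v\|\le\|b\|+\varepsilon$. If $P_J$ is the projector onto the levels below $J$, it follows that

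$$\|\hat f\|_{L^2}\le2^{tJ/2}\|v\|\lesssim\varepsilon^{-1/2}+\|P_J\dot W\|_{L^2}.$$

Hence $E(\|\hat f-f\|_{L^2}^4)^{1/2}\lesssim\varepsilon^{-\kappa}$. By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes $O(\varepsilon^{5\kappa/2})$ to the risk, which is negligible. □

COROLLARY 3.6. *On $\mathcal G$, every stationary vector has the following properties.*

(i) *Let $1\le p\le q$, $2\le q<\infty$, $s>d/p-d/q$, and $p\nu\ne q(t+d/2)$. If $\|\bar f\|_{B^s_{p,\infty}}\le M$, then*

$$\|\hat f-f\|_{L^q}\lesssim\eta^{s/\nu}+\eta^{(s-d/p+d/q)/(\nu-d/p)}.$$

(ii) *Let $s>0$ and $\beta\ge2s+d$. If $\bar f_\mu\le M2^{-|\mu|(s+d/2)}$ whenever $x_\mu$ lies in a fixed neighborhood of $x_0$, then*

$$|\hat f(x_0)-f(x_0)|\lesssim\eta^{s/\nu}.$$

*Here $f(x_0)$ is the sum of the wavelet series of $f$ at $x_0$.*

*Proof.* (i) Put $s':=s+d/2-d/p>0$ and $\chi_j:=2^{-j(s'+t)}/\eta$. We claim that

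$$\sum_{|\lambda|=j}\min\{1,\ 2^{-tj}\delta_\lambda^*/\eta\}^{\max(p,2)}\lesssim\chi_j^p.\tag{3.20}$$

For $p\le2$, insert $\sum_{|\mu|=k}\delta_\mu^2\lesssim(2^{tk}\eta)^{2-p}2^{-ks'p}$ in (3.19). The series converges because $t(1-p)-s'p<0$, and (3.20) follows.

For $p>2$, use Hölder's inequality and (B.1). They show that the contribution of level $k$ to $((\delta_\lambda^*)^2)_{|\lambda|=j}$ has $\ell^{p/2}$ norm at most a constant times $2^{t(j-k)}2^{d(k-j)_+(1-2/p)}2^{-2ks'}$. The sum over $k\ge j-h$ is $O(2^{-2js'})$, which again gives (3.20).

By (3.11) and (3.20), the $L^q$ norm of the error at level $j$ is at most a constant times

$$2^{jd(1/2-1/q)}\,2^{tj}\eta\,\min\{2^{jd},\chi_j^p\}^{1/q}.$$

This bound increases geometrically up to the level $j_0$ with $2^{-j_0}\sim\eta^{1/\nu}$, where it has order $\eta^{s/\nu}$. Beyond $j_0$ it is geometric with a ratio different from $1$.

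By (3.12) and (3.20), $\hat f$ vanishes above a level $j_1$ with $\chi_{j_1}\sim1$. At $j_1$ the bound has order $2^{-j_1(s-d/p+d/q)}$, and this also bounds the $L^q$ norm of the tail of $f$. Adding the three ranges proves (i).

(ii) Let $|\lambda|=j$ and $x_0\in\mathrm{supp}\,\psi_\lambda$. In (3.10), the indices in the neighborhood contribute $O(2^{-j(2s+d)})$ by (B.1). The others contribute $O(2^{-j\beta})$ by (3.18). Since boundedly many such $\lambda$ occur at each level,

$$|\hat f(x_0)-f(x_0)|\lesssim\sum_j2^{jd/2}\min\{2^{tj}\eta,\ 2^{-j(s+d/2)}\}\lesssim\eta^{s/\nu}.\qquad\square$$

*Remark.* The exponents in (i) are the usual dense and sparse exponents of wavelet deconvolution [16], obtained here without applying $K^{-1}$. The hypothesis in (ii) expresses local Hölder regularity of $f$ and $Kf$. Elsewhere $f$ need only belong to $L^2$, so distant singularities do not affect the rate at $x_0$, although $K$ is nonlocal.

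## 4. Reaching a stationary vector.

Only (2.1) is needed in this section. For the hard rule, the descent argument of [3] applies. Let

$$\mathcal J(v):=\frac12\langle Av,v\rangle-\langle b,v\rangle+\frac1{2\tau}\sum_{v_\lambda\ne0}\theta_\lambda^2.$$

Hard thresholding of $z$ minimizes $\|v-z\|^2+\sum_{v_\lambda\ne0}\theta_\lambda^2$. Therefore (3.1) satisfies

$$\mathcal J(v^n)\le\mathcal J(v^{n-1})-\tfrac12(\tau^{-1}-\|A\|)\,\|v^n-v^{n-1}\|^2.$$

Since $\mathcal J(0)=0$ and $\mathcal J\ge-\|b\|^2/(2a)$, at most $O(\|b\|^2\varepsilon^{-2})$ steps have $\|v^n-v^{n-1}\|>\tau\varepsilon$. On $\mathcal G$ we have $\|b\|\lesssim1$. Thus, under the assumptions of Theorem 3.3, the iteration (1.2) is rate-optimal when stopped at the first step with $\|v^n-v^{n-1}\|\le\tau\varepsilon$. We do not know whether $O(|\log\varepsilon|)$ hard thresholding steps always suffice for the optimal rate under these assumptions.

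For the soft rule they do. To keep the intermediate iterates sparse, we decrease the thresholds geometrically, as in [9]. Let $\rho:=1-\tau a$ and $\eta_n:=\max\{\rho^n,\eta\}$. Let $S_n$ be soft thresholding at the heights $2^{t|\lambda|/2}\eta_n$, and set

$$v^0=0,\qquad z^n:=v^{n-1}+\tau(b-A_Jv^{n-1}),\qquad v^n:=S_n(z^n).\tag{4.1}$$

THEOREM 4.1. *Let $f\in\mathcal B$ and let $\varepsilon$ be small enough. On $\mathcal G$, the iterates (4.1) are stationary for all $n\ge2\log\varepsilon/\log\rho$, and*

$$\#\,\mathrm{supp}\,v^n\lesssim\eta_n^{-d/\nu}\le\eta^{-d/\nu}\quad\text{for all }n.$$

*Proof.* Put $e^n:=u-v^n$ and $\vartheta:=(s+t/2)/\nu<1$. Let $m^n$ be defined as $m$, with $\eta_n$ in place of $\eta$. By (3.9), $\|m\|\le\|m^n\|\lesssim\eta_n^\vartheta$.

On the levels below $J$ we have $z^n-u=-(I-\tau A)e^{n-1}+\tau(b-Au)$. Extending $z^n$ by zero and using (3.3) and (3.4), we get

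$$\|z^n-u\|\le\rho\|e^{n-1}\|+C\eta_n^\vartheta.$$

The map $S_n$ is nonexpansive and $\|u-S_n(u)\|\le\|m^n\|$. So the same bound, with a larger $C$, holds for $\|e^n\|$. As $\eta_{n-1}\le\eta_n/\rho$,

$$\eta_n^{-\vartheta}\|e^n\|\le\rho^{1-\vartheta}\,\eta_{n-1}^{-\vartheta}\|e^{n-1}\|+C.$$

It follows that $\|e^n\|+\|z^n-u\|\lesssim\eta_n^\vartheta$.

If $v_\lambda^n\ne0$, then $2^{t|\lambda|/2}\eta_n\le m_\lambda^n+|z_\lambda^n-u_\lambda|$. Hence

$$\sum_{v_\lambda^n\ne0}2^{t|\lambda|}\lesssim\eta_n^{2\vartheta-2}=\eta_n^{-(t+d)/\nu}.$$

The support therefore has $O(2^{jd}+2^{-tj}\eta_n^{-(t+d)/\nu})$ elements for any $j\ge0$. The choice $2^{-j}\sim\eta_n^{1/\nu}$ gives the stated bound.

Finally, let $n_0$ be the first $n\ge1$ with $\rho^n\le\eta$. From this step on, one fixed $\rho$-contraction of $\ell^2$ is iterated. Thus

$$\|v^n-v^{n-1}\|\lesssim\rho^{n-n_0}\eta^\vartheta\lesssim\rho^n\eta^{\vartheta-1},\qquad n\ge n_0.$$

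This is $o(\varepsilon)$ when $\rho^n\le\varepsilon^2$. □

*Remark.* The support sizes up to the first stationary iterate add up to $O(\eta^{-d/\nu}|\log\varepsilon|)$. This is the bound in [6, (4.37)], derived there from an unproved assumption on the number of retained coefficients. Theorem 4.1 counts coefficients only; we do not analyze the cost of the matrix-vector products.

## 5. An example at the critical decay.

We now show that Proposition 3.2 cannot be improved by a power of $\eta$ when $\beta=d$ and $s\ge d/2$. The operator below gathers energy from a large group of coefficients into smaller and smaller groups at finer levels. The competition between geometric decay and growing weights is akin to the instability of projections on strongly graded meshes [7].

THEOREM 5.1. *For every $\alpha>0$ there is a self-adjoint operator $K$ with the following properties.*

(i) *It satisfies (2.1), and (2.2) with $\beta=d$ and every $\sigma$. It is an isomorphism from $B^s_{p,q}$ onto $B^{s+t}_{p,q}$ for all $s\in\mathbb R$ and $1\le p,q\le\infty$. In particular, it satisfies (2.3).*

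(ii) *Let $s>0$, $M>0$, and $0<\tau\le1$. There is $C$ such that, for every small $\varepsilon$, some $f\in\mathcal B$ has the following property. On $\mathcal G$, the estimates $f^n=\sum F^n_\lambda\psi_\lambda$ given by (1.2) satisfy*

$$\|f^n-f\|_{L^2}^2\gtrsim\min\big\{\eta^{(2s-d+\alpha)/\nu},\ |\log\varepsilon|\big\}\tag{5.1}$$

*whenever $n\ge C|\log\varepsilon|$ or $\|v^n-v^{n-1}\|\le\tau\varepsilon$.*

*Proof.* **The index sets.** Fix an integer $\ell\ge1$ with $4d/(\ell t+2)\le\alpha$. Put $R:=2^{\ell t+2}$ and $c_0:=2^{-13}$. For each $i$ with $c_02^{di}\ge R$, let $L_i$ be the largest $k$ such that $c_02^{di}R^{-k}\ge1$, and set

$$N_{i,k}:=\lceil c_02^{di}R^{-k}\rceil,\qquad0\le k\le L_i.$$

We choose pairwise disjoint sets $Q_{i,k}$ and $P_{i,k}$ of indices of level $i+k\ell$, with $N_{i,k}$ and $2^{10}N_{i,k}$ elements respectively.

To do so, order the indices of a level $j$ by increasing distance from the origin, and serve the pairs $(j-k\ell,k)$ by decreasing $k$. We have $N_{j-k\ell,k}\le2c_02^{dj}(2^{d\ell}R)^{-k}$. So when the pair with second entry $k$ has been served, at most $4(2^{10}+1)c_02^{dj}(2^{d\ell}R)^{-k}\le2^{dj}$ indices have been used. The choice is therefore possible, and

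$$2^{|\lambda|}|x_\lambda|\lesssim N_{i,k}^{1/d}\quad\text{for }\lambda\in Q_{i,k}\cup P_{i,k}.\tag{5.2}$$

**The operator.** We omit $i$ from the notation where possible. Let $\mathbf q_k$ and $\mathbf p_k$ be the indicator vectors of $Q_k$ and $P_k$, normalized in $\ell^2$. For a vector $z$, write $X_k=\langle z,\mathbf q_k\rangle$ and $Y_k=\langle z,\mathbf p_k\rangle$. With $c:=2/5$, define the symmetric matrix $A$, and hence $K$, by

$$\langle Az,z\rangle=\|z\|^2+\sum_i\sum_{k<L_i}\Big[-2cX_kX_{k+1}+2\sqrt c\,Y_k(X_k-X_{k+1})\Big].\tag{5.3}$$

Completing the squares in $Y_k$ gives $A=(I+U)^*\Delta(I+U)$, where

$$U:=\sqrt c\sum_i\sum_{k<L_i}\mathbf p_k(\mathbf q_k-\mathbf q_{k+1})^*,\qquad\Delta:=I-c\sum_i\sum_{k\le L_i}d_k\,\mathbf q_k\mathbf q_k^*.$$

Here $d_k=1$ for $k\in\{0,L_i\}$ and $d_k=2$ otherwise. Since $U^2=0$ and $\frac15I\le\Delta\le I$, (2.1) holds and $A^{-1}=(I-U)\Delta^{-1}(I-U)^*$.

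Both $A-I$ and $A^{-1}-I$ only couple sets with the same $i$ and with values of $k$ differing by at most $1$. The corresponding entries are $O(1/N_{i,k})$. By (5.2), this gives (2.2) with $\beta=d$ and every $\sigma$. Moreover, $A$ and $A^{-1}$ have bounded absolute row and column sums, and they couple only levels at distance at most $\ell$. They are therefore bounded on every Besov sequence space with $p,q\ge1$. This proves (i).

**The signal.** For a level $i$ to be chosen, define $f$ by

$$Kf=\frac{8\eta}\tau\sum_{\lambda\in Q_{i,0}}\psi_\lambda.$$

Since $A(\mathbf q_0-\sqrt c\,\mathbf p_0)=(1-c)\mathbf q_0$, the sequence $\bar f$ is supported on level $i$, and its entries are $O(2^{ti}\eta)$. Hence $\|\bar f\|_{B^s_{p,p}}\lesssim2^{i\nu}\eta$. We can thus choose $i$ with $2^{-i}\sim\eta^{1/\nu}$ such that $f\in\mathcal B$.

Let $L$ be the largest $k\le L_i$ with $i+k\ell<J$. For small $\varepsilon$ we have $1\le L\lesssim i\lesssim|\log\varepsilon|$. With $\Theta:=(c_02^{di})^{1/2}\theta_i$, the choice of $R$ gives

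$$2^{-k}\Theta\le N_k^{1/2}\theta_{i+k\ell}\le\sqrt2\,2^{-k}\Theta.\tag{5.4}$$

On $\mathcal G$, the vector $b$ is supported on $Q_0$, where $4\theta_i\le\tau b_\lambda\le16\theta_i$. So $\bar b:=\langle b,\mathbf q_0\rangle$ satisfies $4\Theta\le\tau\bar b\le24\Theta$.

**The iterates stay on the sets $Q_k$.** Consider first the iteration (3.1) with all coordinates outside $Q_0\cup\dots\cup Q_L$ held at zero. Write $X^n_k=\langle v^n,\mathbf q_k\rangle$ and $X_{-1}^n=X_{L+1}^n=0$. For $\lambda\in Q_k$,

$$v_\lambda^n=S\Big((1-\tau)v_\lambda^{n-1}+\tau b_\lambda+\tau cN_k^{-1/2}\big(X_{k-1}^{n-1}+X_{k+1}^{n-1}\big)\Big).\tag{5.5}$$

Hard thresholding is a nondecreasing function, so this map preserves order. The iterates are therefore nonnegative and nondecreasing in $n$.

Call $Q_k$ *active* at step $n$ if all its coordinates in $v^n$ are nonzero. The set $Q_0$ is active at step $1$, and an active set remains active. For $k\ge1$ the coordinates in $Q_k$ are all equal.

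Put $Z_k^n:=2^kX_k^n/(\frac54\bar b)$ for $0\le k\le L+1$, and $Z_{-1}^n:=1$. Summing (5.5) over $Q_k$ gives

$$Z_k^n\le(1-\tau)Z_k^{n-1}+\tau\Big(\tfrac45Z_{k-1}^{n-1}+\tfrac15Z_{k+1}^{n-1}\Big),\tag{5.6}$$

with equality if $Q_k$ is active at step $n$. By induction $0\le Z_k^n\le1$, and thus

$$5\cdot2^{-k}\Theta\,Z_k^n\le\tau X_k^n\le30\cdot2^{-k}\Theta.\tag{5.7}$$

Now apply an unrestricted step of (3.1) to $v^n$. At an index of $P_k$, the argument of $S$ has modulus at most

$$\tau\,2^{-5}N_k^{-1/2}|X_k^n-X_{k+1}^n|\le\tfrac{30}{32}\,\theta_{i+k\ell},$$

by (5.4) and (5.7). So this coordinate is set to zero. At all remaining indices outside $Q_0\cup\dots\cup Q_L$ the argument vanishes. Hence the restricted iteration coincides with (3.1).

**The sets $Q_k$ become active.** If $k<L$ and $Z_k^n\ge1/2$, then (5.7) and (5.4) give

$$\tau cX_k^n\ge2^{-k}\Theta\ge N_{k+1}^{1/2}\theta_{i+(k+1)\ell}.$$

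By (5.5), $Q_{k+1}$ is then active at step $n+1$.

Write $\bar Z:=1-Z$, and choose an integer $T$ with $(1-\tau/5)^T\le1/4$. We claim that, for $l\le L$, the sets $Q_0,\dots,Q_l$ are active at step $n_l:=1+l(T+1)$, and that $\bar Z_k^{n_l}\le2^{k-l}$ for $0\le k\le l$. This is clear for $l=0$.

Assume the claim for some $l<L$. For $n>n_l$ and $0\le k\le l$, the numbers $\bar Z_k^n$ satisfy (5.6) with equality. So do the numbers

$$4^{k-l-1}+(1-\tau/5)^{n-n_l}\,2^{k-l}.$$

These dominate $\bar Z_k^n$ at $n=n_l$, at $k=-1$, and at $k=l+1$. They therefore dominate it for all $n\ge n_l$ and $0\le k\le l$. At $n=n_l+T$ this gives $\bar Z_k^n\le2^{k-l-1}$, and in particular $Z_l^n\ge1/2$. By monotonicity, the claim follows for $l+1$. Thus $Q_L$ is active for all $n\ge n_L$, and $n_L\lesssim|\log\varepsilon|$.

Next suppose that $\|v^n-v^{n-1}\|\le\tau\varepsilon$. Let $l$ be the largest index such that $Q_0,\dots,Q_l$ are active at step $n$. By (5.4), $2^{-k}\frac54\bar b\ge\theta_i\ge2^{ti/2}\varepsilon$. So $|Z_k^n-Z_k^{n-1}|\le\tau2^{-ti/2}$, and equality in (5.6) yields

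$$\bar Z_k^{n-1}\le\tfrac45\bar Z_{k-1}^{n-1}+\tfrac15\bar Z_{k+1}^{n-1}+2^{-ti/2},\qquad0\le k\le l.$$

The discrete maximum principle gives $\bar Z_k^{n-1}\le4^{k-l-1}+\frac53(k+1)2^{-ti/2}$. For small $\varepsilon$ it follows that $Z_l^{n-1}\ge1/2$. If $l<L$, then $Q_{l+1}$ would be active at step $n$, contrary to the choice of $l$. So $Q_L$ is active in this case too.

**The error.** The coefficients of $f$ vanish on $Q_L$. When this set is active,

$$\|f^n-f\|_{L^2}^2\ge\eta^2\,2^{2t(i+L\ell)}.$$

If $L<L_i$, then $i+L\ell\ge J-\ell$, and the right-hand side is at least a constant times $\eta^2/\varepsilon^2\sim|\log\varepsilon|$. If $L=L_i$, then $R^L\sim2^{di}$, and the right-hand side has order

$$2^{-i(2s-d+4d/(\ell t+2))}\gtrsim\eta^{(2s-d+\alpha)/\nu}.$$

This proves (5.1). □

*Remark.* Testing (5.3) with $\mathbf q_0-\mathbf q_1+\mathbf p_0$ shows that $\|A\|>2$. The range $0<\tau\le1$ thus contains every step size for which the linear iteration converges for all $J$. For $s\le t+d/2$ we have $p\ge1$, so $K$ satisfies all the operator assumptions of [6]. The nonadaptive Galerkin inversion of [6, Theorem 3.2] then attains $\eta^{2s/\nu}$, and the loss in (5.1) is caused by the iteration alone.

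A local version of the same matrix shows that Theorem 3.3 cannot be obtained by replacing the norm in (1.3) with a uniformly equivalent one.

PROPOSITION 5.2. *There is an operator satisfying (2.1), (2.3), and (2.2) for all $\sigma$ and $\beta$, such that for each $\tau>0$ there is $\varrho>1$ with*

$$\liminf_{J\to\infty}\|(I-\tau D_J^{-1}K_J)^n\|\ge\varrho^n\quad\text{for all }n.$$

*Proof.* Use (5.3) with one infinite chain $k\ge0$, where $\mathbf q_k$ and $\mathbf p_k$ are the unit vectors of two indices of level $k\ell$ closest to the origin. The factorization above shows that (2.1)–(2.3) hold for all $\sigma$ and $\beta$.

Choose $\ell$ such that $\zeta:=2^{\ell t/2}\ge5$. Away from $k=0$, the matrix $A$ acts on sequences $(X_k,Y_k)=\zeta^{-k}(X,Y)$ through

$$\begin{pmatrix}1-c(\zeta+\zeta^{-1})&\sqrt c\,(1-\zeta)\\ \sqrt c\,(1-\zeta^{-1})&1\end{pmatrix}.$$

The trace is negative, so there is an eigenvalue $\Lambda$ with negative real part. Take $(X,Y)$ to be a corresponding eigenvector. In $L^2$ coordinates, the resulting complex vector $F$ does not depend on $k$. After truncation at level $J$, the vector $(I-\tau D_J^{-1}K_J)^nF$ agrees with $(1-\tau\Lambda)^nF$ except within $n$ links of the two ends of the chain. Letting $J\to\infty$ gives the claim with $\varrho=|1-\tau\Lambda|$. □

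**Appendix A. Extension to least squares.** Suppose now that $K$ maps $L^2(\mathbb T^d)$ into another Hilbert space, with $\|K\varphi\|\sim\|\varphi\|_{H^{-t}}$. Redefine

$$u_\lambda:=2^{-t|\lambda|}f_\lambda,\qquad A_{\lambda\mu}:=2^{t(|\lambda|+|\mu|)}\langle K\psi_\mu,K\psi_\lambda\rangle,\qquad\theta_j:=\eta,$$

$$b_\lambda:=T_\varepsilon\big(2^{t|\lambda|}\langle g_\varepsilon,K\psi_\lambda\rangle\big),\qquad\bar f_\lambda:=|f_\lambda|+2^{2t|\lambda|}|(K^*Kf)_\lambda|,\qquad\hat f_\lambda:=2^{t|\lambda|}v_\lambda.$$

Then (2.1) holds, and (3.1) is the thresholded iteration for the normal equation with preconditioner $D_J^{-2}$. In the definition of $\mathcal G$, replace $\psi_\lambda$ by $2^{t|\lambda|}K\psi_\lambda$. The bound on $P(\mathcal G^c)$ is preserved if $\eta$ is multiplied by $\|A\|^{1/2}$.

Assume that the new matrix $A$ satisfies (2.3), and (2.2) with $\beta>d$ and $\sigma>d+t$. *Then Theorem 3.3 remains valid, as do the bounds on $\mathcal G$ in Corollaries 3.5 and 3.6.*

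Indeed, $m_\lambda=\min\{|u_\lambda|+|(Au)_\lambda|,\eta\}$ now equals $2^{-t|\lambda|}\delta_\lambda$. Schur's test shows that $K^*K$ maps $L^2$ into $H^{2t}$. Since $2^{-tJ}M\le\eta$, we again have (3.4) and (3.18). Apart from these two facts, the proofs of Lemma 3.1, Lemma 3.4, and Theorem 3.3 use the thresholds only through $\theta_0=\eta$ and $\theta_j\le\theta_{j+1}\le2^{t/2}\theta_j$. They give $e_\lambda^2\lesssim\min\{\eta^2,\Phi_h(\lambda)\}$, and $\eta^2\lesssim\Phi_h(\lambda)$ when $v_\lambda\ne0$. Finally,

$$2^{2t|\lambda|}\Phi_h(\lambda)\le2^{th}(\delta_\lambda^*)^2,$$

which yields (3.11) and (3.12). The bounds on $\mathcal G$ in the corollaries follow from these and (3.18) as before.

**Appendix B. Two inequalities for the weights.** Let $\beta>d$, $k\ge0$, and $i\in\mathbb Z$. A ball of radius $\varrho\ge2^{-k}$ contains $O((2^k\varrho)^d)$ positions of level $k$. Summing over dyadic annuli gives

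$$\sum_{|\mu|=k}\omega_i(x,x_\mu)\lesssim2^{d(k-i)_+}.\tag{B.1}$$

Next let $w:=\omega_j(x_0,\cdot)$, $j\le i\le k$, and $\gamma_0:=\min\{1,(\beta-d)/2\}$. Then

$$\sum_{|\mu|=k}\omega_i(x,x_\mu)\,|w(x)-w(x_\mu)|\lesssim2^{-\gamma_0(i-j)}\,2^{d(k-i)}\,w(x).\tag{B.2}$$

To prove this, consider first the indices with $2^j|x-x_\mu|\le1$. The function $\log w$ has Lipschitz constant at most $\beta2^j$, so

$$|w(x)-w(x_\mu)|\lesssim w(x)\,(2^j|x-x_\mu|)^{\gamma_0}\le w(x)\,2^{-\gamma_0(i-j)}(1+2^i|x-x_\mu|)^{\gamma_0}.$$

Their contribution is bounded by (B.1), applied with the exponent $\beta-\gamma_0>d$.

For the other indices, $\omega_i(x,x_\mu)\lesssim2^{-\beta(i-j)}\omega_j(x,x_\mu)$. One of $|x-x_\mu|$ and $|x_\mu-x_0|$ is at least $|x-x_0|/2$, and therefore

$$\omega_j(x,x_\mu)\,w(x_\mu)\lesssim w(x)\big(\omega_j(x,x_\mu)+w(x_\mu)\big).$$

By (B.1), these indices contribute at most a constant times

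$$2^{-\beta(i-j)}2^{d(k-j)}w(x)=2^{-(\beta-d)(i-j)}2^{d(k-i)}w(x).$$

This proves (B.2).
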